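\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\FJ}{\mathrm{FJ}}
\newcommand{\KKT}{\mathrm{KKT}}

\begin{document}
\title{The Euler Characteristic of the Feasible Region Determines the Complexity of Finding Fritz-John and KKT Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the computational complexity of finding stationary points over every fixed compact feasible region of dimension at least two defined by weakly convex inequalities and smooth equations. The objective and the accuracy, in binary, are the input. If constraint qualification fails anywhere, a single point satisfies the Fritz-John conditions for all objectives. If it holds, one topological invariant decides the complexity: finding a Fritz-John or KKT point is PLS-complete when every component of the region has Euler characteristic zero, and CLS-complete otherwise. For example, raising the level of a SCAD constraint in three variables moves the problem from CLS-complete to PLS-complete and back, with the jumps at multiples of three. The main tool is a local perturbation that makes a pair of critical points hard to find, even when topology forbids removing them. As an application, we prove that finding a Fritz-John point of a linear program with one SCAD constraint is PLS-complete, although the SCAD-penalized problem lies in CLS.
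\end{abstract}

\section{Introduction}
We study the search for stationary points of
\begin{equation}\label{main}
\begin{cases}
\min_{x\in\R^n} & f(x)\\
\mathrm{s.t.} & g_i(x)\le 0,\quad i=1,\dots,m,\\
& h_j(x)=0,\quad j=1,\dots,\ell,
\end{cases}
\end{equation}
where $f$ and the $g_i$ are weakly convex and possibly nonsmooth, and the $h_j$ are smooth. Let $C$ denote the feasible region.

For inequality constraints, Jia and Grimmer~\cite{JG}, building on~\cite{MLY,BDL}, showed that $O(\epsilon^{-4})$ subgradients suffice to approach an $\epsilon$-stationary point from a feasible start. This rate is optimal even without constraints~\cite{LP}, so by this measure the shape of $C$ is irrelevant. The running example of~\cite{JG}, however, is a family of sparsity constraints whose feasible regions change shape abruptly at the levels where constraint qualification fails. We ask whether such changes have a computational meaning. They do, once cost is measured against the number of digits of accuracy. Two ingredients are needed to state the answer.

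\paragraph{Fritz-John and Karush-Kuhn-Tucker Stationarity}
A point $x\in C$ is a Fritz-John (FJ) point if some multipliers $\gamma_0\ge0$, $\gamma\in\R^m_+$, $\mu\in\R^\ell$, not all zero, satisfy
\begin{equation}\label{FJ}
0\in\gamma_0\partial f(x)+\sum_i\gamma_i\partial g_i(x)+\sum_j\mu_j\nabla h_j(x),\qquad \gamma_ig_i(x)=0\quad\forall i.
\end{equation}
It is a KKT point if one can take $\gamma_0=1$. The Mangasarian-Fromovitz Constraint Qualification (MFCQ) holds at $x$ if one cannot take $\gamma_0=0$. Minimizers are FJ points, so over a nonempty compact region an FJ point always exists.

\paragraph{Total Search Problems}
Problems whose solutions always exist are classified by the reason they exist. The class PLS~\cite{JPY} captures descent arguments, and PPAD~\cite{Pap} captures fixed point and degree arguments. The class CLS~\cite{DP} equals $\mathrm{PPAD}\cap\mathrm{PLS}$, and finding a KKT point over a square is complete for it~\cite{FGHS}. PLS is believed to be strictly larger than CLS, and is known to be so in the black-box model (see~\cite{Goos}). Descent applies over any compact region. A degree argument applies when the Euler characteristic $\chi$ of a component is nonzero. We prove that these two arguments account for the complexity exactly.

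\subsection{Contribution}
Throughout, the constraints are fixed, except in Section~\ref{sec:scad}. The objective and a binary accuracy $\epsilon$ form the input.

\paragraph{A Classification of All Feasible Regions}
Suppose $C$ is compact, $n-\ell\ge2$, and MFCQ holds on $C$. Theorem~\ref{thm:main} shows that finding an approximate FJ or KKT point is PLS-complete if every component of $C$ has $\chi=0$, and CLS-complete otherwise. The upper bounds allow nonsmooth objectives, and the lower bounds use smooth ones. Some instances follow.
\begin{itemize}
\item A square with $k$ disjoint round obstacles in its interior has $\chi=1-k$. One obstacle gives a PLS-complete problem, and any other number gives a CLS-complete one.
\item Regular equality constraints defining a compact manifold of odd dimension at least three always give a PLS-complete problem. Even-dimensional spheres give a CLS-complete one.
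\item Orthogonality constraints $X^TX=I$ on matrices with at least three rows and two columns give a PLS-complete problem, since a circle acts freely on each component.
\end{itemize}

\paragraph{Complexity without Constraint Qualification}
If MFCQ fails at one point, that point solves the FJ problem for every objective. For semialgebraic constraints, a slight relaxation restores MFCQ. Corollary~\ref{cor:relax} shows that the relaxed problem is then classified by the Euler characteristic of the original, possibly singular, region.

\paragraph{Constraints versus Penalties}
Theorem~\ref{thm:scad} shows that PLS-completeness already occurs for explicit data: a linear objective, a polytope, and a single SCAD constraint. With SCAD as a penalty, the problem is in CLS. Hence, unless $\mathrm{PLS}=\mathrm{CLS}$, no polynomial-time reformulation turns the constrained problem into a smooth problem over a polytope all of whose approximate KKT points yield solutions.

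\subsection{Related Work}
\paragraph{Comparison with Fearnley, Goldberg, Hollender, and Savani~\cite{FGHS}}
Their work treats polytopes, which have $\chi=1$. We adopt their strategy of embedding a PPAD instance and placing every unwanted critical point at the solution of a PLS instance. Their construction interpolates values on a grid. Ours is an explicit perturbation that can be inserted along a suitable arc in any manifold, and it gives a short independent proof of hardness for the square. The same authors later proved CLS-completeness for quadratic programs~\cite{FGHSqp}. Second-order stationarity under linear constraints is studied in~\cite{KPP}.

\paragraph{Comparison with Hollender and Zampetakis~\cite{HZ}}
They proved that finding a stationary point of a bounded function on all of $\R^2$ is PLS-complete. Their hard function is periodic, so their result can be read as the case of the two-dimensional torus. Theorem~\ref{thm:main} identifies $\chi=0$ as the responsible property and extends hardness to every region having it.

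\paragraph{Comparison with Goldberg and Hollender~\cite{GH}}
They placed the search for zeros of vector fields on even spheres and on surfaces of genus at least two in PPAD. They also suggested that the number of sources in their reductions reflects the Euler characteristic. Our PPAD upper bound follows this suggestion and uses their theorem on multiple sources. Our main contribution is the matching lower bound for every region.

\paragraph{Other Ingredients}
Pairing critical points of adjacent index when $\chi=0$ is a classical idea, present in Asimov's round handles~\cite{Asi} and Forman's combinatorial vector fields~\cite{For}. Our domino lemma combines the planar drawing technique of Chen and Deng~\cite{CD} with the mutilated chessboard viewpoint of~\cite{HG}. That small relaxations of semialgebraic constraints restore MFCQ was observed in~\cite{BHP}.

\subsection{Vignette: The Complexity of a SCAD Constraint Jumps at Multiples of Three}
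Following~\cite{JG}, define the Smoothly Clipped Absolute Deviation (SCAD) function by
\begin{equation}\label{scad}
s(u)=\begin{cases}2|u| & |u|\le1,\\ 3-(2-|u|)^2 & 1\le|u|\le2,\\ 3& |u|\ge2.\end{cases}
\end{equation}
Consider splitting a budget sparsely among three assets:
\[
C_p=\{x\in\R^3\mid x\ge0,\ x_1+x_2+x_3=7,\ s(x_1)+s(x_2)+s(x_3)\le p\},\qquad p\ge3 \text{ rational}.
\]
For $p=3k$ with $k\le3$, MFCQ fails at a point with $k$ coordinates equal to $7/k$. For other $p$, a point where the SCAD constraint is active has one coordinate in $(0,2)$ and another above $2$. Moving mass from the former to the latter, and a little to any zero coordinate, verifies MFCQ.

Let $3k<p<3k+3$ with $k\in\{1,2\}$, and let $\tau(x)<2$ be the $(k+1)$st largest coordinate of $x\in C_p$. For $t\in[0,1]$, rescale the vector with entries $\max\{x_i-t\tau(x),0\}$ to have sum $7$. The result majorizes $x$, so it lies in $C_p$ by concavity of $s$ on $\R_+$. Thus $C_p$ deformation retracts onto the points of the triangle with at most $k$ nonzero entries. Theorem~\ref{thm:main} gives the following.
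\begin{center}
\begin{tabular}{lll}
\hline
Level & Feasible region & Finding an FJ point\\ \hline
$3<p<6$ & three contractible pieces & CLS-complete\\
$6<p<9$ & a ring & PLS-complete\\
$p>9$ & a triangle & CLS-complete\\
$p\in\{3,6,9\}$ & MFCQ fails & polynomial time\\ \hline
\end{tabular}
\end{center}

\section{Preliminaries}
A function $\varphi$ is $\rho$-weakly convex if $\varphi+\frac\rho2\|\cdot\|^2$ is convex. We write $\partial$ for the Clarke subdifferential, whose sum and maximum rules are exact for such functions. Set $d=n-\ell$ and define the constraint violation
\[
v(x)=\max\{0,g_1(x),\dots,g_m(x),|h_1(x)|,\dots,|h_\ell(x)|\}.
\]
We call a function \emph{computable} on a ball if its value at a rational point can be found to within $2^{-b}$ in time polynomial in $b$ and the length of the point.

\begin{assumption}\label{A}
On every ball, each $g_i$ is weakly convex, each $h_j$ is $C^\infty$, and all are computable.
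\end{assumption}
\begin{assumption}\label{B}
The region $C$ is nonempty and compact, and $d\ge2$.
\end{assumption}
\begin{assumption}\label{Cq}
MFCQ holds at every point of $C$.
\end{assumption}

We use the approximate notions of~\cite{JG}, extended to allow equations.
\begin{definition}
A point $x\in C$ is an $\epsilon$-FJ point if there are $\zeta_f\in\partial f(x)$, $\zeta_i\in\partial g_i(x)$ and multipliers with $\gamma_0,\gamma\ge0$ and $\gamma_0+\|\gamma\|_1+\|\mu\|_1=1$ such that
\[
\Big\|\gamma_0\zeta_f+\sum_i\gamma_i\zeta_i+\sum_j\mu_j\nabla h_j(x)\Big\|\le\epsilon,\qquad|\gamma_ig_i(x)|\le\epsilon^2\quad\forall i.
\]
It is an $\epsilon$-KKT point if this holds with the normalization $\gamma_0=1$ instead.
\end{definition}

Fix a closed rational ball $Z$ containing all points within distance $2$ of $C$.
\begin{definition}
An instance of $\FJ(C)$ consists of rationals $M\ge1$ and $\epsilon\in(0,1]$ in binary, and a polynomial-time program computing a function $f$ that is promised to be $M$-Lipschitz and $M$-weakly convex on $Z$. A solution is a rational point within distance $\epsilon$ of an $\epsilon$-FJ point. The problem $\KKT(C)$ is defined likewise.
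\end{definition}
Here $C$ stands for the region together with its description. A promise problem is said to lie in a class if it reduces in polynomial time to a problem in that class. Constants may depend on $C$, and $\poly$ denotes a polynomial in the input length.

We use three known facts.
\begin{itemize}
\item \textsc{Iter} is PLS-complete (see~\cite{HZ}). Its input is a circuit $S:\{1,\dots,N\}\to\{1,\dots,N\}$ with $S(u)\ge u$ and $S(1)>1$. Calling $u$ \emph{active} if $S(u)>u$, one seeks an active $u$ for which $S(u)$ is inactive.
\item \textsc{End-of-Line} is PPAD-complete. Circuits describe a loopless directed graph on $\{0,\dots,N-1\}$ with in- and out-degrees at most one, in which $0$ is a source. One seeks another vertex of total degree one. Solving either one of a given pair of \textsc{Iter} and \textsc{End-of-Line} instances is complete for $\mathrm{PPAD}\cap\mathrm{PLS}=\mathrm{CLS}$~\cite{DP,FGHS}.
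\item If a fixed number $k\ge1$ of sources is given, finding a vertex of total degree one other than these is still in PPAD~\cite[Section 8]{GH}.
\end{itemize}

The following lemma lets us treat the FJ and KKT problems together.
\begin{lemma}\label{lem:mfcq}
Under Assumptions \ref{A}--\ref{Cq}, there are $\sigma,R\in(0,1]$ such that
\begin{equation}\label{unif}
\Big\|\sum_i\gamma_i\zeta_i+\sum_j\mu_j\nabla h_j(x)\Big\|+\sum_i\gamma_i\max\{0,-g_i(x)\}\ge\sigma(\|\gamma\|_1+\|\mu\|_1)
\end{equation}
whenever $\dist(x,C)\le R$, $\gamma\ge0$ and $\zeta_i\in\partial g_i(x)$. Consequently, $\dist(0,\partial v(x))\ge\sigma$ when $0<\dist(x,C)\le R$, and $\FJ(C)$ and $\KKT(C)$ are polynomial-time equivalent.
\end{lemma}

\section{Reductions}
We first give local constructions that make critical points hard to find, and then the global statements. Proofs appear in Section~\ref{sec:analysis}.

\subsection{Concealing Critical Points}
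All constructions below take polynomial time in the size of the given discrete instances. A constructed function is \emph{admissible} if its value and gradient at rational points are exactly computable in polynomial time, and if these and the Lipschitz constant of the gradient are bounded by $2^{\poly}$ on each fixed ball. We say $F$ \emph{conceals} on a set $E$ if the construction supplies a number $\epsilon_0=2^{-\poly}$ and a polynomial-time decoder with the following property. Given a rational point within $\epsilon_0$ of some $z\in E$ with $\|\nabla F(z)\|\le\epsilon_0$, the decoder solves one of the given instances.

The basic object is a periodic function that nevertheless decreases in $t$ wherever it is stationary in $y\in[-1,1]$, except at places encoding a solution.

\begin{lemma}\label{lem:saw}
Given an \textsc{Iter} instance, put $Y=2N+1$ and $\kappa=16N$. There is an admissible $\Sigma:\R^2\to[-1,1]$, with period one in $t$, such that
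\begin{itemize}
\item[(a)] $y\,\partial_y\Sigma(t,y)\ge0$ if $|y|\ge1$;
\item[(b)] $\partial_t\Sigma(t,y)\le-1+\kappa|\partial_y\Sigma(t,y)|$ if $|y|\le1$, unless $|Yy-2u|<1$ for some solution $u$.
\end{itemize}
\end{lemma}

Adding a small, rapidly oscillating copy of $\Sigma$ conceals pairs of critical points.

\begin{lemma}\label{lem:pair}
Fix $d\ge2$, a rational box $B=[a,b]\times[-r,r]^{d-1}$, and
\begin{equation}\label{tube}
Q(t,y)=c(t)\pm y_1^2\pm\dots\pm y_{d-1}^2\qquad\text{with}\quad c'(a)c'(b)>0,
\end{equation}
where the signs are arbitrary and $c$ is a $C^1$ piecewise polynomial with rational data. Given an \textsc{Iter} instance, there is an admissible $H$ supported in $\inte B$ such that $Q+H$ conceals on $B$.
\end{lemma}

No relation between $c(a)$ and $c(b)$ is required. For example, $c$ may have negative slope at both ends and still end far above where it began. This is why the lemma applies to critical points that cannot be removed.

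To conceal a single critical point, we split it into a square board of critical points with odd side length and conceal these in adjacent pairs. Some point is left over, but it can be made hard to locate.

\begin{lemma}\label{lem:domino}
Given an \textsc{End-of-Line} instance, put $L=8N$. The grid graph on $\{0,\dots,2L\}^2$ has a matching such that a point's partner, or the absence of one, can be determined in polynomial time, and every unmatched point yields a solution.
\end{lemma}

\begin{lemma}\label{lem:single}
Fix $d\ge2$, a rational box $B=[-r,r]^d$, and
\begin{equation}\label{morse}
Q(z)=\mathrm{const}\pm z_1^2\pm\dots\pm z_d^2.
\end{equation}
Given instances of \textsc{Iter} and \textsc{End-of-Line}, there is an admissible $H$ supported in $\inte B$ such that $Q+H$ conceals on $B$.
\end{lemma}

\subsection{The Classification}
For the lower bounds, the Euler characteristic enters through the next lemma. A \emph{chart} for a function $\phi$ on a manifold $W$ is a diffeomorphism $\psi$ from a compact subset of $\inte W$ onto a rational box $B$. Its \emph{model} is $Q=\phi\circ\psi^{-1}$.

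\begin{lemma}\label{lem:morse}
Let $W$ be a compact connected smooth manifold of dimension $d\ge2$, possibly with boundary, with $\chi(W)=0$. There is a smooth $\phi:W\to\R$, constant, maximal and regular on $\partial W$, whose critical points lie in the interiors of finitely many disjoint charts with models of the form \eqref{tube} for smooth functions $c$.
\end{lemma}

For the upper bounds, we use the Moreau envelope of an exact penalty,
\begin{equation}\label{env}
\Phi_\eta(x)=\min_{z\in Z}\Big\{\eta f(z)+v(z)+\frac1{2\alpha}\|z-x\|^2\Big\}.
\end{equation}

\begin{lemma}\label{lem:env}
Under Assumptions \ref{A}--\ref{Cq}, there are constants $\alpha,r>0$ such that the following hold for $U=\{x\mid\dist(x,C)\le r\}$ and rational $0\le\eta\le\sigma/(4M)$.
\begin{itemize}
\item[(a)] $\Phi_\eta$ and $\nabla\Phi_\eta$ are computable on $Z$. The gradient is $(3/\alpha)$-Lipschitz, and $\|\nabla\Phi_\eta-\nabla\Phi_0\|\le4\eta M$.
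\item[(b)] Each component $U'$ of $U$ deformation retracts onto a component $C'$ of $C$. In $U'$, the field $\nabla\Phi_0$ vanishes exactly on $C'$ and has degree $\chi(C')$.
\item[(c)] If $\eta>0$, then every rational $x\in U$ with $\|\nabla\Phi_\eta(x)\|\le\eta\epsilon$ solves $\KKT(C)$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{A} and \ref{B} hold.
\begin{itemize}
\item[(i)] If MFCQ fails at some point of $C$, that point is an FJ point for every objective. If the constraints are also semialgebraic over $\mathbb Q$, then $\FJ(C)$ is solvable in polynomial time.
\item[(ii)] If MFCQ holds on $C$ and some component of $C$ has $\chi\neq0$, then $\FJ(C)$ and $\KKT(C)$ are CLS-complete.
\item[(iii)] If MFCQ holds on $C$ and every component of $C$ has $\chi=0$, then $\FJ(C)$ and $\KKT(C)$ are PLS-complete.
\end{itemize}
Hardness holds even for admissible objectives whose gradients are supplied.
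\end{theorem}

\begin{corollary}\label{cor:relax}
Let Assumptions \ref{A} and \ref{B} hold, with semialgebraic constraints and $\{v\le1\}$ bounded. Let $C^\tau$ be given by $g_i\le\tau$ and $-\tau\le h_j\le\tau$. For every sufficiently small fixed rational $\tau>0$, $\KKT(C^\tau)$ is PLS-complete if every component of $C$ has $\chi=0$, and CLS-complete otherwise.
\end{corollary}

\section{Complexity Analysis}\label{sec:analysis}

\subsection{Proof of Theorem \ref{thm:main}: Upper Bounds}
In case (i), take $\gamma_0=0$ in \eqref{FJ}. For constraints semialgebraic over $\mathbb Q$, the set where MFCQ fails is also semialgebraic over $\mathbb Q$. It therefore contains an algebraic point, whose digits can be printed in polynomial time.

Now assume MFCQ. Take $\eta=\eta_0/M$ for a sufficiently small constant $\eta_0>0$. By Lemmas~\ref{lem:mfcq} and~\ref{lem:env}, it suffices to find $x\in U$ with $\|\nabla\Phi_\eta(x)\|=O(\delta)$, for a given small $\delta=2^{-\poly}$.

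\paragraph{Membership in PLS}
The function $\Phi_0$ is zero on $C$ and positive elsewhere. So there are a fixed dyadic point $x_0\in U$ and a constant $a>0$ with $\Phi_0\ge\Phi_0(x_0)+2a$ on $Z\setminus U$. The oscillation of $\Phi_\eta-\Phi_0$ is at most $\eta_0\diam Z\le a$. Hence $\Phi_\eta\ge\Phi_\eta(x_0)+a$ on $Z\setminus U$.

Consider local search on $Z\cap\delta\mathbb Z^n$. The cost is $\Phi_\eta$ computed to within $\delta^2$, and the neighbors of a point are $x_0$ and the adjacent grid points. A local optimum $x$ lies in $U$, by comparison with $x_0$. It satisfies $\Phi_\eta(x\pm\delta e_i)\ge\Phi_\eta(x)-2\delta^2$ for every $i$. Lipschitz continuity of the gradient gives $\|\nabla\Phi_\eta(x)\|=O(\delta)$.

\paragraph{Membership in PPAD}
Suppose a component $C'$ has $\chi(C')\ne0$. We use oriented simplicial path following~\cite{ES}. Fix a finite union $\mathcal K\subseteq U'$ of dyadic cubes with $C'\subseteq\inte\mathcal K$, and a constant $b>0$ with $\|\nabla\Phi_0\|\ge5b$ on $\partial\mathcal K$. Fix a Freudenthal triangulation of $\mathcal K$, called coarse, and a rational piecewise linear map $P_0$ on it with $\|P_0-\nabla\Phi_0\|\le b$. Then $P_0$ has degree $\chi(C')$ on $\mathcal K$.

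Refine to the Freudenthal triangulation of mesh $\delta$. Label boundary vertices by $P_0$, and interior vertices by $\nabla\Phi_\eta$ computed to within $\delta$. Labels have polynomial bit length. So for a small enough $\tau=2^{-\poly}$, the vector $e=(1,\tau,\dots,\tau^{n-1})$ is not in the span of any $n-1$ labels. Call an $(n-1)$-simplex a \emph{door} if $e$ lies in the cone generated by its labels. These labels are then linearly independent and the coefficients are positive.

For an $n$-simplex with labels $l_0,\dots,l_n$, the set $\{\lambda\ge0\mid\sum_i\lambda_il_i=e\}$ is empty, a segment, or a ray. Accordingly, the simplex has zero, two, or one doors. In the last case, $0$ is in the convex hull of the labels. Give each door of a simplex the sign of the determinant of its labels, listed in the boundary orientation. Two doors of one simplex have opposite signs, as do the two sides of an interior door. The signs of the doors in $\partial\mathcal K$ add up to the degree $\chi(C')$.

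We thus obtain a directed graph with in- and out-degrees at most one, whose nodes are the $n$-simplices and the boundary doors. Each coarse boundary facet contains at most one door, since $P_0$ is affine there, and this door is found by solving a linear system. So the boundary doors form a known list of constant length, in which the numbers of sources and sinks differ by $|\chi(C')|$. Join known sinks to known sources in pairs, and reverse all arcs if necessary. This leaves $|\chi(C')|\ge1$ known sources. Finding another node of degree one is in PPAD, and any such node is a simplex whose labels have $0$ in their convex hull.

This simplex cannot touch $\partial\mathcal K$. Otherwise, all its labels would be within $b+4\eta_0+O(\delta)\le3b$ of one vector of norm at least $5b$. Hence its labels approximate $\nabla\Phi_\eta$, and each of its vertices has $\|\nabla\Phi_\eta\|=O(\delta)$. \qed

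\subsection{Proof of Theorem \ref{thm:main}: Lower Bounds}
By MFCQ, the set $\{h=0\}$ is a smooth $d$-manifold $\mathcal M$ near $C$. Write $\nabla_{\mathcal M}$ for the tangential gradient. Let $g=\max_ig_i$, with $g\equiv-1$ if $m=0$.

\paragraph{Step 1: A smooth core}
At each $x\in C$ with $g(x)=0$, MFCQ and separation give a tangent vector having positive inner product with all of $\partial g(x)$. By upper semicontinuity of $\partial g$ and a partition of unity, there are a smooth tangent field $V$ and a constant $a>0$ such that
\[
\zeta^TV(x)\ge2\qquad\forall x\in E:=C\cap\{g\ge-4a\},\quad\forall\zeta\in\partial g(x).
\]
A fine enough mollification $\tilde g$ of $g$ satisfies $|\tilde g-g|\le a$ on $C$ and $\nabla\tilde g^TV\ge1$ on $E$. Let $W=C\cap\{\tilde g\le-2a\}$. Then $g\le-a$ on $W$, and $g\ge-3a$ on $C\cap\{\tilde g\ge-2a\}$. Thus $W$ is a compact smooth $d$-manifold with boundary $C\cap\{\tilde g=-2a\}$. The flow of $-V$ decreases both $g$ and $\tilde g$ on $E$, so it deformation retracts $C$ onto $W$.

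\paragraph{Step 2: A fixed objective}
In case (iii), apply Lemma~\ref{lem:morse} to each component of $W$. In case (ii), take any Morse function that is constant, maximal and regular on $\partial W$, with disjoint charts of the form \eqref{morse} around its critical points. Call the function $\phi$, the charts $\psi_j:T_j\to B_j$, and their models $Q_j$.

We have $\nabla_{\mathcal M}\phi^TV>0$ on a thin collar of $\partial W$ that misses the charts. Replace $\phi$ by $(1-\beta(\tilde g))\phi+\beta(\tilde g)(\tilde g+\Lambda)$. Here $\beta$ increases smoothly from $0$ to $1$ across the collar, and the constant $\Lambda$ is so large that $\tilde g+\Lambda\ge\phi$ there. The new function is defined on all of $C$, and its derivative along $V$ is positive on the collar and on $C\setminus W$. Extend it smoothly to $\R^n$. Taking the inner product of \eqref{FJ} with $V$ shows that its only KKT points are the critical points inside the charts.

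Choose slightly smaller rational boxes $B_j''\subset\inte B_j'$ and $B_j'\subset\inte B_j$. We require that $\inte B_j''$ contains all critical points of $Q_j$, and that $Q_j$ on $B_j''$ still has the form \eqref{tube} or \eqref{morse}. Set $C_0=C\setminus\bigcup_j\psi_j^{-1}(\inte B_j')$.

There is a constant $\epsilon_1>0$ such that $\phi$ has no $2\epsilon_1$-KKT point in $C_0$. Otherwise, since \eqref{unif} bounds the multipliers, a limit would be an exact KKT point in the compact set $C_0$. Normal components of a gradient can be absorbed into $\mu$. Therefore
\begin{equation}\label{robust}
\|\nabla_{\mathcal M}(F-\phi)\|\le\epsilon_1\text{ on }C_0\quad\Longrightarrow\quad F\text{ has no $\epsilon_1$-KKT point in }C_0.
\end{equation}

\paragraph{Step 3: A computable hard objective}
Fix $C^2$ piecewise polynomial cutoffs $\omega_j$ on $\R^n$ with rational data, equal to $1$ near $\psi_j^{-1}(B_j')$ and to $0$ near $C\setminus\psi_j^{-1}(\inte B_j)$. Extend each $\psi_j$ smoothly to $\R^n$. Approximate $\phi$, $\psi_j$ and $Q_j$ in $C^1$ on compact sets by rational polynomials $\tilde\phi$, $\tilde\psi_j$ and $\tilde Q_j$, changing only $c$ or the constant term in $Q_j$. Fix these approximations close enough that:
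\begin{itemize}
\item $\tilde\psi_j|_{\mathcal M}$ has invertible differential on $T_j$, maps $\psi_j^{-1}(B_j')$ into $B_j$, and maps $T_j\cap C_0$ outside $B_j''$;
\item $\tilde Q_j$ retains its form on $B_j''$ and has no critical point in $B_j\setminus\inte B_j''$;
\item $F_0=(1-\sum_j\omega_j)\tilde\phi+\sum_j\omega_j\,\tilde Q_j\circ\tilde\psi_j$ satisfies the hypothesis of \eqref{robust}.
\end{itemize}
The last requirement can be met because the same formula with the exact functions equals $\phi$ on $C$. Everything so far depends only on $C$.

Given the discrete instance or instances, let $H_j$ be the perturbation for $\tilde Q_j$ on $B_j''$ from Lemma~\ref{lem:pair} in case (iii), or from Lemma~\ref{lem:single} in case (ii). Then $\tilde Q_j+H_j$ conceals on all of $B_j$. Define the admissible objective
\[
f=F_0+\sum_j\omega_j\,H_j\circ\tilde\psi_j .
\]
Let $x$ be an $\epsilon$-KKT point of $f$ with $\epsilon\le\epsilon_1$. Since $f=F_0$ near $C_0$, \eqref{robust} gives $x\in\psi_j^{-1}(\inte B_j')$ for some $j$. There $g\le-a$, so each $\gamma_i\le\epsilon^2/a$ and $\|\nabla_{\mathcal M}f(x)\|=O(\epsilon)$. Near $x$ we have $f=(\tilde Q_j+H_j)\circ\tilde\psi_j$, and hence
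\[
\|\nabla(\tilde Q_j+H_j)(\tilde\psi_j(x))\|=O(\epsilon).
\]
A rational $x'$ within $\epsilon$ of $x$ has $\|\tilde\psi_j(x')-\tilde\psi_j(x)\|=O(\epsilon)$. So for a small enough $\epsilon=2^{-\poly}$, running the decoder on $\tilde\psi_j(x')$ for each $j$ produces a solution. This proves hardness of $\KKT(C)$, and Lemma~\ref{lem:mfcq} transfers it to $\FJ(C)$. \qed

\subsection{Proof of Corollary \ref{cor:relax}}
MFCQ can fail for $C^\tau=\{v\le\tau\}$ only at a point with $v(x)=\tau$ and $0\in\partial v(x)$. A locally Lipschitz semialgebraic function has finitely many Clarke critical values~\cite{BDLS}, so MFCQ holds for all small $\tau>0$. Also, the small sublevel sets of a continuous nonnegative semialgebraic function on a compact semialgebraic set deformation retract onto its zero set~\cite{Dur}. Now apply Theorem~\ref{thm:main} to $C^\tau$. \qed

\subsection{Proof of Lemmas}

\subsubsection{Proof of Lemma \ref{lem:mfcq}}
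Suppose \eqref{unif} fails for a sequence $\sigma,R\to0$. Normalize the multipliers and pass to a limit. The subdifferentials are locally bounded and have closed graphs, so the limit contradicts MFCQ.

If $v(x)>0$, every element of $\partial v(x)$ is a combination as in \eqref{unif} with $\|\gamma\|_1+\|\mu\|_1=1$, and with $\gamma_i=0$ unless $g_i(x)>0$. This gives the bound on $\partial v$.

Every $\epsilon$-KKT point is an $\epsilon$-FJ point. Conversely, at an $\epsilon$-FJ point, \eqref{unif} gives $\gamma_0M+\epsilon+m\epsilon^2\ge\sigma(1-\gamma_0)$. If $\epsilon\le\sigma/(2m+2)$, then $\gamma_0\ge\sigma/(4M)$, and the point is a $(4M\epsilon/\sigma)$-KKT point. \qed

\subsubsection{Proof of Lemma \ref{lem:saw}}
We first rewrite the instance so that it moves in unit steps. Let
\[
\mathcal B=\{(i,u)\mid 1\le u\le i\le N,\ \text{and either $i$ is active, or $u$ is active and }i\le S(u)\}.
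\]
Suppose $(i,u)\in\mathcal B$, but neither $(i+1,u)$ nor $(i,u+1)$ is in $\mathcal B$. If $i$ were active, then $\mathcal B$ would contain $(i,u+1)$ when $u<i$, and $(i+1,u)$ when $u=i$. So $i$ is inactive, $u$ is active, and $i=S(u)$. Thus $u$ is a solution. The sets $\mathcal A_k=\{u\mid(k+2-u,u)\in\mathcal B\}$ therefore satisfy $\mathcal A_0=\{1\}$, $\mathcal A_{2N-1}=\emptyset$, and
\begin{equation}\label{step}
u\in\mathcal A_k\quad\Longrightarrow\quad u\in\mathcal A_{k+1},\ \text{ or }\ u+1\in\mathcal A_{k+1},\ \text{ or $u$ is a solution}.
\end{equation}

Let $\theta(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. It is $C^2$ with $0\le\theta'\le2$. For $a\le b$, define $D_{a,b}(y)=\theta(y-a+1)\theta(b+1-y)$. This bump equals $1$ on $[a,b]$, vanishes outside $(a-1,b+1)$, and satisfies
\begin{equation}\label{slide}
|\partial_aD_{a,b}|+|\partial_bD_{a,b}|=|\partial_yD_{a,b}|.
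\end{equation}
Let $e_{k,u}=1$ if $u-1\in\mathcal A_k\setminus\mathcal A_{k+1}$, and $e_{k,u}=0$ otherwise. For $\lambda\in[0,1]$, put
\[
W_k=\sum_{u\in\mathcal A_k}D_{2u,2u},\qquad V_k^\lambda=\sum_{u\in\mathcal A_{k+1}}D_{2u-2(1-\lambda)e_{k,u},\,2u}.
\]
In each sum the terms are positive on disjoint intervals, because $e_{k,u}=1$ forces $u-1\notin\mathcal A_{k+1}$. Both sums vanish for $|y|\ge Y$, and $V_k^1=W_{k+1}$.

Define $w:[0,4N]\times\R\to[0,1]$ in $4N$ consecutive stages of unit length in $t$. In the stage starting at time $t_0$, write $\lambda=\theta(t-t_0)$. The first two stages are
\begin{align*}
\text{(I)}\quad &w=(1-\lambda)+\lambda D_{-Y,Y}, &
\text{(II)}\quad &w=D_{2\lambda-(1-\lambda)Y,\ 2\lambda+(1-\lambda)Y}.
\intertext{They are followed, for each $k=0,\dots,2N-2$ in turn, by}
\text{(III)}\quad &w=(1-\lambda)W_k+\lambda V_k^0, &
\text{(IV)}\quad &w=V_k^\lambda.
\end{align*}
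Consecutive stages match, so $w$ is $C^2$, with $w(0,\cdot)=1$ and $w(4N,\cdot)=0$. Evaluating $w$ takes a constant number of calls to $S$. In every stage, $y\,\partial_yw\le0$ for $|y|\ge Y$.

For $|y|\le Y$, we claim that
\begin{equation}\label{cone}
-\partial_tw\le(2Y+4)|\partial_yw|\qquad\text{unless $|y-2u|<1$ for a solution $u$.}
\end{equation}
In stage (I), $\partial_tw=0$ for these $y$. In stages (II) and (IV), the endpoints of the bumps move at speed at most $2Y+4$, so \eqref{slide} applies. In stage (III), consider $u\in\mathcal A_k$ that is not a solution. By \eqref{step}, $V_k^0$ has a term $D_{a,b}$ with $a\le2u\le b$, so $V_k^0\ge D_{2u,2u}$. Hence $\partial_tw\ge0$ outside the exceptional intervals. This proves \eqref{cone}.

Finally, set $\Sigma(t,y)=1-w(4Nt,Yy)-t$ for $t\in[0,1]$. At both $t=0$ and $t=1$, it has value $0$, $t$-derivative $-1$ and vanishing second derivatives. So it extends periodically to an admissible function. Part (a) follows from the sign of $\partial_yw$. Part (b) follows from \eqref{cone} and $4N(2Y+4)/Y\le16N$. \qed

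\subsubsection{Proof of Lemma \ref{lem:pair}}
Negating $Q$ and reflecting $t$ if necessary, assume that $y_1^2$ has a plus sign and that $c'(a),c'(b)<0$. Choose rational constants $c_0,K>0$ and a cutoff $\beta:\R\to[0,1]$ supported in $(a,b)$ such that
\[
c'(t)-K\beta(t)\le-c_0\qquad\forall t\in[a,b].
\]
Let $\omega:\R^{d-1}\to[0,1]$ be a cutoff supported in $(-r,r)^{d-1}$ and equal to $1$ for $\|y\|_\infty\le r/2$. Both cutoffs are $C^2$ rational piecewise polynomials. Let $\delta=\delta_0/\kappa$ for a small rational constant $\delta_0$, and set
\[
H(t,y)=K\delta\,\beta(t)\,\omega(y)\,\Sigma(t/\delta,y_1/\delta),\qquad F=Q+H.
\]
The derivatives of the cutoffs contribute $O(\delta)$ to $\nabla F$. There are three cases.

First, suppose $|y_i|\ge r/2$ for some $i$. Then $|\partial_{y_i}F|\ge r-O(\delta)\ge r/2$, where for $i=1$ we use Lemma~\ref{lem:saw}(a).

Second, suppose $\|y\|_\infty<r/2$ and $|y_1|\ge\delta$. Then $\partial_{y_1}F=2y_1+K\beta\,\partial_y\Sigma$. By Lemma~\ref{lem:saw}(a), the two terms do not have opposite signs, so $|\partial_{y_1}F|\ge2\delta$.

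Third, suppose $\|y\|_\infty<r/2$ and $|y_1|\le\delta$. Then $K\beta|\partial_y\Sigma|\le|\partial_{y_1}F|+2\delta$. Unless $|Yy_1/\delta-2u|<1$ for a solution $u$, Lemma~\ref{lem:saw}(b) gives
\[
\partial_tF\le c'-K\beta+\kappa K\beta|\partial_y\Sigma|+O(\delta)\le-c_0+\kappa|\partial_{y_1}F|+O(\delta_0).
\]
For small $\delta_0$, this implies $(1+\kappa)\|\nabla F\|\ge c_0/2$.

Thus $\|\nabla F\|$ is at least a constant times $1/\kappa$ on $B$, except where $|Yy_1/\delta-2u|<1$ for a solution $u$. Knowing such a $y_1$ to within $\delta/Y$ leaves at most two candidates for $u$, which the decoder tests. \qed

\subsubsection{Proof of Lemma \ref{lem:domino}}
Match $(0,2k-1)$ with $(0,2k)$ for $1\le k\le L$. Cover the other columns by the dominoes $[i,j]=\{(2i-1,j),(2i,j)\}$, for $1\le i\le L$ and $0\le j\le2L$. Regard the remaining point as $[0,0]=\{(0,0)\}$. Call a point black if its coordinates have even sum, and white otherwise.

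Allow an arc from one domino to another if the black point of the first is adjacent to the white point of the second. The allowed arcs include $[i,j]\to[i,j\pm1]$ always, $[i,j]\to[i+1,j]$ for even $j$, and $[i,j]\to[i-1,j]$ for odd $j$. Take any set of allowed arcs with in- and out-degrees at most one that includes $[0,0]\to[1,0]$. Match black to white along each arc, and keep the dominoes that meet no arc. Points are then unmatched only in dominoes of total degree one other than $[0,0]$. It remains to draw the given graph with allowed arcs.

Let $r(u)=8u+5$ if $u$ has a successor smaller than $u$, and $r(u)=8u+4$ otherwise. Place $u$ at $[8u+4,r(u)]$. Draw an arc $u\to u'$ along row $r(u)$ to column $8u'+4$, and then along that column to row $r(u')$. The parity of $r(u)$ makes every step allowed. Join $[0,0]$ to the position $[4,4]$ of vertex $0$ through $[4,0]$.

Each row and each column carries at most one drawn arc. Distinct drawn arcs therefore meet only at common vertices or at proper crossings. All crossings, bends and vertices of these arcs have the form $[8u'+4,r(u)]$, so they are at least $7$ apart. At a crossing $p$, let $\mathbf a$ and $\mathbf b$ be the horizontal and vertical unit directions of travel. Delete the steps $p-2\mathbf b\to p-\mathbf b\to p\to p+\mathbf a$, and insert
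\[
p-2\mathbf b\ \to\ p-2\mathbf b+\mathbf a\ \to\ p-\mathbf b+\mathbf a\ \to\ p+\mathbf a .
\]
The new horizontal step lies in a row of the same parity as $p$, so it is allowed. All in- and out-degrees are now at most one. Apart from $[0,0]$, the dominoes of total degree one are exactly the positions of solutions. The arcs at any domino are determined by a constant number of circuit calls. \qed

\subsubsection{Proof of Lemma \ref{lem:single}}
Take the even number $L$ and the matching from Lemma~\ref{lem:domino}, translated to the board $I^2$, where $I=\{-L,\dots,L\}$. Define a $C^1$ function $\Omega$ as follows. For $k\in I$ and $|u-k|\le1/2$, let $\Omega(u)=(u-k)^2$ if $k$ is even, and $\Omega(u)=1/2-(u-k)^2$ if $k$ is odd. For $|u|\ge L$, let $\Omega(u)=(|u|-L)^2$. Then $|\Omega'(u)|=2\dist(u,I)$.

Let $Q_1$ be obtained from $Q$ by replacing $z_i^2$ with $\delta^2\Omega(z_i/\delta)$ for $i=1,2$. The difference $Q_1-Q$ is $O(L\delta)$ in $C^1(B)$. Let $\omega$ be a fixed cutoff supported in $\inte B$ and equal to $1$ on $B/2$. Take $L\delta$ to be a small rational constant. Then $Q+\omega(Q_1-Q)$ has gradient norm at least $r/2$ on $B\setminus(B/2)$, and it equals $Q_1$ on $B/2$.

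In the variables $u=z/\delta$, up to an additive constant,
\[
\delta^{-2}Q_1=\pm\Omega(u_1)\pm\Omega(u_2)\pm u_3^2\pm\dots\pm u_d^2.
\]
The gradient norm of this function is twice the distance to $I^2\times\{0\}$. For each matched pair, take the box of points within $\ell_\infty$-distance $1/3$ of the segment joining the pair. These boxes are disjoint. On each of them, up to translation, permutation of coordinates and an additive constant, the function is one of finitely many models \eqref{tube}. Indeed, $\Omega'$ has the same sign at $k-1/3$ and $k+4/3$ whenever $k,k+1\in I$.

Add the perturbation of Lemma~\ref{lem:pair} in every box. The result is admissible because the matching is locally computable. A point with sufficiently small gradient either lies in a box, where it yields an \textsc{Iter} solution, or is within $1/3$ of an unmatched point, which yields an \textsc{End-of-Line} solution. \qed

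\subsubsection{Proof of Lemma \ref{lem:morse}}
We use three standard facts about Morse functions that are constant, maximal and regular on $\partial W$~\cite[Theorems 4.8 and 8.1, Lemma 8.2]{Mil}. Write $n_k$ for the number of critical points of index $k$.
\begin{itemize}
\item There is such a function with $n_0=1$, and with $n_d=1$ if $\partial W=\emptyset$ and $n_d=0$ otherwise.
\item A pair of critical points of indices $k$ and $k+1$ can be inserted for any $k<d$.
\item Without changing the numbers $n_k$, one can make the value at each critical point equal to its index.
\end{itemize}

\emph{Pairing the critical points.} Let $a_k=n_k-n_{k-1}+\dots\pm n_0$ and $a_{-1}=0$, so that $n_k=a_{k-1}+a_k$. Since $\chi(W)=0$, we have $a_d=0$. Also $a_0=1$ and $a_{d-1}=n_d$. Inserting a pair of indices $k,k+1$ raises $a_k$ by one and leaves the other $a_j$ unchanged. Insertions with $1\le k\le d-2$ therefore make all $a_k$ nonnegative. Now make values equal to indices, and call the function $\phi$. Partition its critical points into pairs, $a_k$ of which have indices $k$ and $k+1$.

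\emph{Joining each pair by an arc.} We claim the level set $\mathcal L_k=\phi^{-1}(k+1/2)$ is connected whenever $a_k>0$. The set $\mathcal L_0$ is a sphere of dimension $d-1\ge1$. For $1\le k\le d-2$, $\mathcal L_k$ arises from $\mathcal L_{k-1}$ by surgery on spheres of codimension $d-k\ge2$, which preserves connectedness. If $a_{d-1}>0$, then $\mathcal L_{d-1}$ is a sphere around the unique maximum.

Consider a pair $p,q$ of indices $k,k+1$. In Morse coordinates $(u,y)$, we have $\phi=k+u^2+J(y)$ near $p$ and $\phi=k+1-u^2+J(y)$ near $q$. Here $J$ is a nondegenerate quadratic form of index $k$ on $\R^{d-1}$. The set $\phi^{-1}((k,k+1))$ is a product $(k,k+1)\times\mathcal L_k$ with $\mathcal L_k$ connected. So there is a smooth arc from $p$ to $q$ that follows the $u$-axes near its ends, and along whose interior $\phi$ has positive derivative.

Arcs with different $k$ are disjoint. Arcs with the same $k$ can be made disjoint by general position if $d\ge3$, and there is at most one of them if $d=2$. Prolong each arc slightly past $p$ and $q$ along the axes, and parametrize it by $t\in[-1,1]$. The restriction $c(t)$ of $\phi$ has $c'(\pm1)<0$, and $c'$ vanishes only at the parameters $t_p,t_q$ of the pair.

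\emph{The normal form.} Along the arc, the hyperplanes $\ker d\phi$ are transverse to it. They extend smoothly through $p$ and $q$ as the $y$-planes. Choose tubular coordinates $(t,y)$ tangent to these hyperplanes. Then
\[
\phi=c(t)+y^TA(t)y+O(\|y\|^3),
\]
where the symmetric matrix $A(t)$ is nonsingular of index $k$ near $t_p$ and $t_q$. The symmetric nonsingular matrices of a given index form a connected open set. So there is a smooth path $\tilde A(t)$ in this set that agrees with $A(t)$ near $t_p$ and $t_q$. Make the substitution
\[
t\ \mapsto\ t+\frac{y^T(\tilde A(t)-A(t))y}{c'(t)}.
\]
It is smooth, since the numerator vanishes near the zeros of $c'$. It agrees with the identity to first order on the arc, so it is a change of coordinates near the arc. It replaces $A$ by $\tilde A$. The Morse lemma with parameter $t$ now gives coordinates on a thin tube in which $\phi$ has the form \eqref{tube}. Sufficiently thin tubes are disjoint. \qed

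\subsubsection{Proof of Lemma \ref{lem:env}}
Let $M_0\ge1$ bound the Lipschitz and weak convexity constants of $v$ on $Z$. Fix a rational $0<\alpha\le R/(4M_0)$, and set $r=\alpha\sigma/2$. The function $\eta f+v$ is $2M_0$-Lipschitz and $2M_0$-weakly convex. So the problem in \eqref{env} is $1/(2\alpha)$-strongly convex. Its solution $\hat x_\eta$ is a $2$-Lipschitz function of $x$, and $\nabla\Phi_\eta(x)=(x-\hat x_\eta)/\alpha$. Both the value and the solution are computable by the ellipsoid method~\cite[Section 4.3]{GLS}. Strong convexity also gives $\|\hat x_\eta-\hat x_0\|^2/(4\alpha)\le\eta M\|\hat x_\eta-\hat x_0\|$. This proves (a).

If $\dist(x,C)<2r$, then $\|\hat x_\eta-x\|\le2\alpha M_0\le R/2$. Hence $\dist(\hat x_\eta,C)\le R$, and
\begin{equation}\label{opt}
\nabla\Phi_\eta(x)\in\eta\,\partial f(\hat x_\eta)+\partial v(\hat x_\eta).
\end{equation}
For $\eta=0$, comparison with a nearest point of $C$ gives $\|\hat x_0-x\|\le\dist(x,C)<\alpha\sigma$. By \eqref{opt} and Lemma~\ref{lem:mfcq}, $\hat x_0\in C$. Thus $\hat x_0$ is the projection of $x$ onto $C$, and $\Phi_0=\dist(\cdot,C)^2/(2\alpha)$ near $U$. It follows that $U$ is a compact $C^1$ manifold with boundary, that $\nabla\Phi_0$ is an outward normal on $\partial U$, and that the segments $[x,\hat x_0]$ retract $U$ onto $C$. By the Poincar\'e-Hopf theorem~\cite[Section 6]{MilT}, an outward field on $U'$ has degree $\chi(U')=\chi(C')$. This proves (b).

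In (c), \eqref{opt} gives $\dist(0,\partial v(\hat x_\eta))\le\eta(M+\epsilon)<\sigma$, so $\hat x_\eta\in C$. At a feasible point, only active constraints contribute to $\partial v$. Dividing \eqref{opt} by $\eta$ shows that $\hat x_\eta$ is an $\epsilon$-KKT point, and $\|x-\hat x_\eta\|\le\alpha\eta\epsilon\le\epsilon$. \qed

\section{Linear Programs with a Sparsity Inducing SCAD Constraint}\label{sec:scad}
The objectives above are given by programs. We now show that PLS-completeness persists for explicit data when the dimension may grow. Consider
\begin{equation}\label{lp}
\begin{cases}\min_{z\in X}& c^Tz\\ \mathrm{s.t.}& g(z):=\sum_is(z_i)-p\le0,\end{cases}
\end{equation}
where $X\subset(0,\infty)^n$ is a polytope given by linear constraints and all data are rational. On $X$, the function $g$ is concave with a $2$-Lipschitz gradient. As in~\cite{JG}, a feasible $z$ is an $\epsilon$-FJ point if some $\gamma_0,\gamma\ge0$ with $\gamma_0+\gamma=1$ satisfy
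\[
\dist(\gamma_0c+\gamma\nabla g(z),-N_X(z))\le\epsilon,\qquad|\gamma g(z)|\le\epsilon^2,
\]
where $N_X$ is the normal cone.

\begin{theorem}\label{thm:scad}
Given \eqref{lp}, a feasible point, and $\epsilon\in(0,1]$ in binary, finding a point within $\epsilon$ of an $\epsilon$-FJ point is PLS-complete. This holds even when MFCQ, relative to $X$, is satisfied at every feasible point.
\end{theorem}

In contrast, $c^Tz+\lambda g(z)$ is a smooth objective over a polytope for every $\lambda$, so finding its approximate KKT points is in CLS~\cite{FGHS}.

\subsection{Proof of Theorem \ref{thm:scad}: Upper Bound}
We use a linearized form of the feasible proximal step in~\cite{JG}. Given a feasible $z$, solve exactly the convex quadratic program
\[
\hat z=\operatorname*{argmin}_{z'\in X}\ \max\{c^T(z'-z),\ g(z)+\nabla g(z)^T(z'-z)\}+\tfrac12\|z'-z\|^2,
\]
and put $\Delta=\|\hat z-z\|$. The optimal value is at most zero. By concavity, both $g(\hat z)$ and $c^T(\hat z-z)$ are at most $-\Delta^2/2$. The optimality conditions give multipliers with stationarity residual at most $3\Delta$ at $\hat z$. If $\gamma>0$, the second term attains the maximum, so $g(\hat z)\ge-\|c\|\Delta-\Delta^2$. Thus $\hat z$ is an $\epsilon$-FJ point if $\Delta\le\Delta_0:=\epsilon^2/(3+\|c\|_1)$.

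Otherwise, write $\hat z$ as a convex combination of at most $n+1$ vertices of $X$~\cite[Section 6.5]{GLS} and round the weights. This gives a feasible point whose objective is below $c^Tz$ by at least $\Delta_0^2/4$, and whose bit length is bounded by a polynomial independent of $z$. Take it as the successor of $z$. Strings that do not encode feasible points receive the worst cost and are sent to the given point. This defines a PLS instance. \qed

\subsection{Proof of Theorem \ref{thm:scad}: Lower Bound}
Let $C=\{x\in[-2,2]^2\mid1-\|x\|^2\le0\}$. It satisfies MFCQ and has $\chi=0$. By Theorem~\ref{thm:main}, it suffices to reduce from an instance $(F,\epsilon_0)$ of $\FJ(C)$ with $F$ admissible and $\epsilon_0$ small. Put $\epsilon_1=\epsilon_0/2$ and $q(t)=\max\{t,0\}^2$.

\paragraph{Step 1: A circuit for the objective}
A \emph{$q$-circuit} has gates $y_k=q(t_k)$, where $t_k$ is a rational affine function of $x,y_1,\dots,y_{k-1}$, and it has affine outputs. Such circuits compute squares, products, and the step
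\[
\vartheta(t)=2q(t)-4q(t-\tfrac12)+2q(t-1),
\]
which increases from $0$ for $t\le0$ to $1$ for $t\ge1$. We build a circuit of polynomial size whose gates are bounded by $2^{\poly}$ on $[-2,2]^2$ and whose output $\tilde F$ has $\|\nabla\tilde F-\nabla F\|\le\epsilon_1$ there. As in~\cite{FGHSqp}, we use four shifted grids.

For $\xi\in[0,2^k]$, repeat $b_i=\vartheta(8(\xi-2^i))$ and $\xi\leftarrow\xi-2^ib_i$ for $i=k-1,\dots,0$. The $b_i$ always lie in $[0,1]$, and they are the bits of $\lfloor\xi\rfloor$ when $\dist(\xi,\mathbb Z)\ge1/8$. The map $(b,b')\mapsto1-bb'$ simulates a NAND gate and preserves $[0,1]$. Now put $\xi_i=(x_i+3)/\delta$. For each $o\in\{0,1\}^2$, we can therefore compute a function $T_o(x)$ with the following property. Whenever both coordinates of $\xi+o/2$ are at least $1/8$ from $\mathbb Z$, $T_o$ is the affine Taylor polynomial of $F$ at a corner of the corresponding grid cell, with coefficients rounded to within $\delta^2$.

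Next let $w_0(\xi)=\vartheta(8\dist(\xi,\mathbb Z)-3/2)$ and $w_1=1-w_0$. The folds $\xi\leftarrow2^i-|\xi-2^i|$, for $i=k-1,\dots,0,-1$, compute $\dist(\xi,\mathbb Z)$. In these folds, replace $|t|$ by $t(2\vartheta(4t+1/2)-1)$. This equals $|t|$ for $|t|\ge1/8$ and lies in $[0,|t|]$ otherwise. If a fold with $i\ge0$ is inexact, then the true and computed distances are both at most $1/8$. If only the last fold is inexact, both are at least $3/8$. In all cases $w_0$ is computed exactly.

Set $\tilde F=\sum_ow_{o_1}(\xi_1)w_{o_2}(\xi_2)T_o$. The weights sum to one and have gradients $O(1/\delta)$. On the support of its weight, $T_o$ differs from $F$ by $O(L\delta^2)$ in value and $O(L\delta)$ in gradient, where $L\ge1$ bounds the Lipschitz constant of $\nabla F$. Hence $\|\nabla\tilde F-\nabla F\|=O(L\delta)\le\epsilon_1$ for a suitable $\delta=2^{-\poly}$.

\paragraph{Step 2: The program}
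Let the circuit have $J$ gates and two outputs, $l_0=\tilde F(x)$ and $l_1=1-\|x\|^2$. Using the homogeneity of $q$, rescale the gates so that $|t_k|\le1/4$ on $[-2,2]^2$. Now allow errors, $y_k=q(t_k)+e_k$. By induction over the gates, there is $\Lambda=2^{\poly}\ge1$ with the following property. For $x\in[-2,2]^2$ and $\|e\|\le1/\Lambda$, we have $|t_k|\le1/2$, and $t,l_0,l_1,\nabla l_0,\nabla l_1$ are $\Lambda$-Lipschitz functions of $(x,e)$. Set
\[
\tau=\frac{\epsilon_1^2}{100\Lambda^2},\qquad\alpha=\frac{\tau}{10\Lambda^2},\qquad\nu=4^{-I}\le\frac{\alpha\tau}{2J},\quad I=\poly.
\]

We approximate $y\ge q(t)$ by linear constraints through folding, in the spirit of~\cite{BN,Yar}:
\begin{equation}\label{fold}
\max\{t,0\}\le u_0\le1,\qquad0\le u_i\le\min\{2u_{i-1},2-2u_{i-1}\},\qquad y\ge u_0-\sum_{i=1}^I4^{-i}u_i-\nu.
\end{equation}
With $\pi(u)=u(1-u)$, the middle constraints give $u_i+\pi(u_i)\le4\pi(u_{i-1})$, with equality when $u_i$ is maximal. Telescoping shows that \eqref{fold} implies $y\ge q(t)-\nu$, and that it is solvable whenever $y\ge q(t)$ and $t\le1$.

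Let $X$ be the polytope in the variables $(x,t,y,u)$ defined by $x\in[-2,2]^2$, $l_1\le0$, $|t_k|,|y_k|\le3/4$, the affine equations for the $t_k$, and a copy of \eqref{fold} for each gate. We minimize $l_0$ over $X$ subject to
\[
g=\sum_k(y_k-q(t_k))-\tau\le0.
\]
This has the form \eqref{lp}. Indeed, \eqref{scad} gives $s(2-t_k)=3-q(t_k)$ and $s((1+y_k)/2)=1+y_k$. So we use $2-t_k$ and $(1+y_k)/2$ as coordinates, and shift $x$ and $u$ by $5$ into the region where $s$ is constant. To get a feasible point of polynomial bit length, take $x=(2,2)$ and round each gate upward by at most $\tau/J$.

\paragraph{Step 3: Decoding}
An $\epsilon$-FJ point $z$ satisfies
\begin{equation}\label{gap}
\max\{l_0(z')-l_0(z),\ g(z)+\nabla g(z)^T(z'-z)\}\ge-\epsilon(1+\diam X)\qquad\forall z'\in X.
\end{equation}
Its errors satisfy $e_k\ge-\nu$ and $\sum_ke_k\le\tau$, so $\|e\|_1\le2\tau$. Since $l_1\le0$, we get $1-\|x\|^2\le2\Lambda\tau$. Thus $x$ is within $2\Lambda\tau$ of a point $\bar x\in C$.

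Suppose $\bar x$ is not an $\epsilon_1$-FJ point of $\tilde F$ on $C$. By separation, there is a unit vector $\xi$ along which $\tilde F$, and every constraint of $C$ with value at least $-\epsilon_1^2$ at $\bar x$, has derivative at most $-\epsilon_1$. Put
\[
x'=x+\alpha\xi,\qquad e_k'=(1-\alpha)e_k+\frac{\alpha\tau}{2J}\ge0.
\]
Then $\|e'-e\|\le3\alpha\tau$. By the Lipschitz bounds, passing from $(x,e)$ to $(x',e')$ changes $l_0$ and each of these nearly active constraints by at most $\alpha(-\epsilon_1+8\Lambda^2\tau)\le-\alpha\epsilon_1/2$. The other constraints of $C$ remain below $-\epsilon_1^2+5\Lambda^2\tau<0$. Hence $(x',e')$ extends to a point $z'\in X$.

Moreover, $g(z')=(1-\alpha)g(z)-\alpha\tau/2\le-\alpha\tau/2$. Since $q'$ is $2$-Lipschitz,
\[
g(z)+\nabla g(z)^T(z'-z)\le g(z')+\|t'-t\|^2\le-\frac{\alpha\tau}2+4\Lambda^2\alpha^2=-\frac{\alpha\tau}{10}.
\]
This contradicts \eqref{gap} once we choose $\epsilon<\alpha\tau/(10+10\diam X)$. So $\bar x$ is an $\epsilon_1$-FJ point of $\tilde F$, and hence an $\epsilon_0$-FJ point of $F$. The $x$-part of any point within $\epsilon$ of $z$ is within $\epsilon_0$ of $\bar x$, and so solves the given instance.

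Finally, drop the requirement on $\tilde F$. For small $\epsilon_1$, a suitable $\xi$ then exists at every $\bar x\in C$, by \eqref{unif}. The last display therefore holds, for some $z'\in X$, at every feasible $z$. This is MFCQ for \eqref{lp}. \qed

\section{Conclusion and Future Directions}
For a fixed compact region of dimension at least two, two questions settle the complexity of finding Fritz-John points: whether MFCQ holds, and whether some component has nonzero Euler characteristic. Our lower bounds use exponentially small $\epsilon$, so they are consistent with the polynomial rates in $1/\epsilon$ of~\cite{JG}. We do not know whether the Euler characteristic also affects the exact exponent of $1/\epsilon$ in the query complexity in fixed dimension. It also remains open to classify geometric notions of stationarity, defined through tangent or limiting normal cones, over arbitrary singular regions without relaxing the constraints.

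{\small
\begin{thebibliography}{99}
\bibitem{Asi} D. Asimov, Round handles and non-singular Morse-Smale flows, Ann. of Math., 102 (1975).
\bibitem{BN} A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, Math. Oper. Res., 26 (2001).
\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, Clarke subgradients of stratifiable functions, SIAM J. Optim., 18 (2007).
\bibitem{BHP} J. Bolte, A. Hochart, and E. Pauwels, Qualification conditions in semialgebraic programming, SIAM J. Optim., 28 (2018).
\bibitem{BDL} D. Boob, Q. Deng, and G. Lan, Stochastic first-order methods for convex and nonconvex functional constrained optimization, Math. Program., 197 (2023).
\bibitem{CD} X. Chen and X. Deng, On the complexity of 2D discrete fixed point problem, Theoret. Comput. Sci., 410 (2009).
\bibitem{DP} C. Daskalakis and C. Papadimitriou, Continuous local search, SODA, 2011.
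\bibitem{Dur} A. Durfee, Neighborhoods of algebraic sets, Trans. Amer. Math. Soc., 276 (1983).
\bibitem{ES} B. C. Eaves and H. Scarf, The solution of systems of piecewise linear equations, Math. Oper. Res., 1 (1976).
\bibitem{FGHS} J. Fearnley, P. Goldberg, A. Hollender, and R. Savani, The complexity of gradient descent: CLS $=$ PPAD $\cap$ PLS, J. ACM, 70 (2023).
\bibitem{FGHSqp} J. Fearnley, P. Goldberg, A. Hollender, and R. Savani, The complexity of computing KKT solutions of quadratic programs, STOC, 2024. arXiv:2311.13738.
\bibitem{For} R. Forman, Combinatorial vector fields and dynamical systems, Math. Z., 228 (1998).
\bibitem{GH} P. Goldberg and A. Hollender, The Hairy Ball problem is PPAD-complete, J. Comput. System Sci., 122 (2021). Section numbers refer to arXiv:1902.07657 (May 2019).
\bibitem{Goos} M. G\"o\"os, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, and R. Tao, Separations in proof complexity and TFNP, FOCS, 2022.
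\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.
\bibitem{HG} A. Hollender and P. Goldberg, The complexity of multi-source variants of the End-of-Line problem, and the concise mutilated chessboard, ECCC TR18-120, 2018.
\bibitem{HZ} A. Hollender and M. Zampetakis, The computational complexity of finding stationary points in non-convex optimization, COLT, 2023. arXiv:2310.09157.
\bibitem{JG} Z. Jia and B. Grimmer, First-order methods for nonsmooth nonconvex functional constrained optimization with or without Slater points, arXiv:2212.00927, 2022.
\bibitem{JPY} D. Johnson, C. Papadimitriou, and M. Yannakakis, How easy is local search?, J. Comput. System Sci., 37 (1988).
\bibitem{KPP} A. Kontogiannis, I. Panageas, and V. Pollatos, The computational complexity of avoiding strict saddle points in constrained optimization, arXiv:2604.02285, 2026.
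\bibitem{LP} J. Li and S. Pan, Optimal oracle complexity for weakly convex optimization, arXiv:2608.03246, 2026.
\bibitem{MLY} R. Ma, Q. Lin, and T. Yang, Quadratically regularized subgradient methods for weakly convex optimization with weakly convex constraints, ICML, 2020.
\bibitem{Mil} J. Milnor, Lectures on the h-Cobordism Theorem, Princeton University Press, 1965.
\bibitem{MilT} J. Milnor, Topology from the Differentiable Viewpoint, University Press of Virginia, 1965.
\bibitem{Pap} C. Papadimitriou, On the complexity of the parity argument and other inefficient proofs of existence, J. Comput. System Sci., 48 (1994).
\bibitem{Yar} D. Yarotsky, Error bounds for approximations with deep ReLU networks, Neural Networks, 94 (2017).
\end{thebibliography}
}
\end{document}
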